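# The Price of Identification in Distributed First-Order Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a problem in dimension $n$ has an $s$-sparse solution, a distributed algorithm can save communications by identifying the support. We study how much can be saved when messages are linear in the values and gradients of the smooth part. Let $\kappa$ be the condition number, $\varepsilon\le\kappa^{-6}$ the accuracy, and $R=\log(1/\varepsilon)$. For $\kappa\le s^2$, with $s$ and $\kappa$ above a constant, and for any Lipschitz regularizer, we prove that every randomized method needs**

$$s\sqrt\kappa\,R+\min\{\sqrt{ns\kappa R},\ s\kappa\}$$

**numbers per worker, up to powers of $\log n$. An identification-based algorithm attains this bound if $nR\le s\kappa$, if $n\le s\sqrt\kappa$, or if there is no regularizer. Thus, as long as $R\le\min\{n/s,\,s\kappa/n\}$, the optimal cost grows like the square root of the number of correct digits.**

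## I. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),\qquad f=\frac1M\sum_{i=1}^M f_i. \tag{1}$$

Worker $i$ holds $f_i$, which is $L$-smooth and $\mu$-strongly convex, and we set $\kappa=L/\mu$. A master holds $g$, which is convex, lower semicontinuous and finite at $0$. The minimizer $x^\star$ has at most $s$ nonzero entries. An *$\varepsilon$-solution* is a point $x$ with $F(x)-F^\star\le\varepsilon(F(0)-F^\star)$. We write $R=\log(1/\varepsilon)$.

In the algorithm `DRPSD` of Grishchenko, Iutzeler and Malick [6], workers send projections of their gradient steps onto random subspaces. Its guarantee amounts at best to $O(n\kappa R)$ numbers per worker. Experiments in [6] show large gains when the subspaces follow the structure of the iterates. The companion analyses [7], [8] give rates after identification, under a nondegeneracy condition. We ask how far the total cost, identification included, can be reduced.

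We consider all *sketching methods*. At step $k$, the master chooses a point $x^k$ and a linear form, as measurable functions of the past and of a random seed. Each worker returns the value of this form on $(f_i(x^j),\nabla f_i(x^j))_{j\le k}$. The *cost* is the number of steps, that is, of real numbers sent by each worker. The master knows $g,L,\mu,s,\varepsilon$, and its computations and broadcasts are free. This covers `DRPSD` with any adaptation rule, `SEGA` [10], coordinate descent, and derivative-free methods.

Our main result is a lower bound for this class (Theorem 2). We complement it with an algorithm (Theorem 1), and the two match in the ranges of Corollary 1. In particular, for $\kappa\le s^2$ and $6\log\kappa\le R\le\min\{n/s,s\kappa/n\}$, the best accuracy at cost $N$ is

$$\varepsilon=\exp\big(-\tilde\Theta(N^2/(ns\kappa))\big),$$

where tildes hide powers of $\log n$. Identification therefore gives superlinear convergence in this range, without nondegeneracy. On the other hand, its cost cannot be paid once and for all: it keeps growing with the accuracy.

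The closest lower bounds are those of Dorn et al. [4], for function values (see also [14] for deterministic methods). They prove $\Omega(n\min\{n,\sqrt\kappa\})$ without sparsity, $\Omega(nR)$ for fixed $\kappa>1$, and a bound for convex functions with a minimizer in an $\ell_1$ ball. These do not cover exactly sparse solutions, and [4] leaves open the joint dependence on $\kappa$ and $\varepsilon$. Like [4], we work with posterior laws on affine slices and with nested perturbations. Nearly singular random matrices were used as hard instances in [3].

Among upper bounds, accelerated sketching costs $O(n\sqrt\kappa R)$ [9]. Our inner loop combines the momentum of [1], the $\ell_1$ geometry for random directions of [5], the sparse restarts of [11], and the rule of [6]–[8] of always transmitting the current support. The square-root rate comes from an amortization over scales, given in Section III.

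We write $\|\cdot\|$ for the Euclidean and operator norms, and $x_T$ for $x$ with its entries outside $T$ set to zero.

## II. Algorithm

Algorithm 1 tries to improve a point $w\in\operatorname{dom}g$. Its input $\sigma>0$ is a guess of how many significant entries of $x^\star$ are missing from the $s$ largest entries of $w$. Assume $n\ge8$ and set

$$\ell=\log n,\quad \pi=\frac{\ell}{\ell-1},\quad \tau=30\sigma\ell^2,\quad q=s+\lceil2\tau\rceil,\quad \alpha=\frac\tau q,\quad J=\Big\lceil\frac nq\Big\rceil,$$

$$P=1+\alpha J,\qquad \theta=\tfrac12\min\{1,\sqrt{P/\kappa}\},\qquad \bar k=\lceil16P+32\sqrt{P\kappa}\,\rceil .$$

Let $T$ index the $s$ entries of $w$ of largest magnitude. Let $V$ be the Bregman divergence of $\frac12\|x-w_T\|^2+\frac1{2\sigma}\|x_{T^c}\|_\pi^2$.

**Algorithm 1** `Improve`$(w,\sigma)$

1. [M] Set $y^0=\bar w=w$ and $z^0=w_T$.
2. **for** $k=1,\dots,\bar k$ **do**
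3. [W$_i$] If $J$ divides $k-1$, send $\nabla f_i(\bar w)$.
4. [M] Set $x^k=\theta z^{k-1}+\alpha\bar w+(1-\theta-\alpha)y^{k-1}$. Draw $u_1,\dots,u_q$ with independent uniform signs on $T^c$ and zeros on $T$.
5. [W$_i$] Send $(\nabla f_i(x^k))_T$ and $\langle u_l,\nabla f_i(x^k)\rangle$ for $l\le q$.
6. [M] With $h=\nabla f(x^k)-\nabla f(\bar w)$, form $G^k=\nabla f(\bar w)+h_T+\frac1q\sum_l\langle u_l,h\rangle u_l$.
7. [M] Set $z^k=\arg\min_z\{\langle G^k,z\rangle+g(z)+L\theta V(z,z^{k-1})\}$ and $y^k=x^k+\theta(z^k-z^{k-1})$.
8. [M] If $J$ divides $k$, set $\bar w$ to the mean of $y^{k-J+1},\dots,y^k$.
9. **end for**; return the mean $w'$ of $y^1,\dots,y^{\bar k}$.

The tags [M] and [W$_i$] refer to the master and the workers. If $q\ge n$, the workers send their whole gradient in line 5, and $G^k=\nabla f(x^k)$.

**Lemma 1** (One call). *Algorithm 1 costs $O(n+s\sqrt\kappa+\ell\sqrt{n\sigma\kappa})$. Suppose that $F(w)-F^\star\le\Delta$, and let $\delta^2=2\Delta/\mu$. If $\|x^\star_{T^c}\|_1^2\le\sigma\delta^2$, then $F(w')-F^\star\le\Delta/4$ with probability at least $1/2$.*

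The proof uses a standard fact on thresholding, which we need again in Section IV.

**Lemma 2** (Thresholding). *Split two vectors $x,y$ into the same blocks. If $x$ has at most $m$ nonzero blocks and $T$ indexes the $m$ blocks of $y$ of largest norm, then $\|x_{T^c}\|^2\le2\|x-y\|^2$.*

*Proof.* Match each $i\notin T$ such that $x_i\ne0$ with a distinct $j\in T$ such that $x_j=0$. Then $\|x_i\|\le\|x_i-y_i\|+\|y_j-x_j\|$. Square and sum. ∎

*Proof of Lemma 1.* The function $\frac12\|\cdot\|_\pi^2$ is $(\pi-1)$-strongly convex for $\|\cdot\|_\pi$, and $\frac12\|\cdot\|_\ell^2$ is $(\ell-1)$-smooth for the dual norm $\|\cdot\|_\ell$ [2]. The first fact gives

$$V(x,z)\ge\tfrac12\|x-z\|^2+\tfrac1{2\sigma\ell}\|(x-z)_{T^c}\|_\pi^2. \tag{2}$$

The second gives $\mathbb E\|\sum_l\zeta_l\|_\ell^2\le\ell\sum_l\mathbb E\|\zeta_l\|_\ell^2$ for independent centered vectors.

Condition on the past. The error $\zeta=G^k-\nabla f(x^k)$ is zero if $q\ge n$. Otherwise it is the mean of the centered vectors $\zeta_l=\langle u_l,h\rangle u_l-h_{T^c}$, which vanish on $T$. They satisfy $\mathbb E\|\zeta_l\|_\ell^2\le e^2\,\mathbb E\|\zeta_l\|_\infty^2\le30\|h\|^2$. By smoothness, $\|h\|^2\le2LD$, where $D=f(\bar w)-f(x^k)-\langle\nabla f(x^k),\bar w-x^k\rangle$. Hence

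$$\tfrac{\sigma\ell}{2L}\,\mathbb E\|\zeta\|_\ell^2\le\tfrac\tau q\,D. \tag{3}$$

Smoothness, Young's inequality and (2) yield

$$f(y^k)\le f(x^k)+\theta\langle G^k,z^k-z^{k-1}\rangle+L\theta^2V(z^k,z^{k-1})+\tfrac{\sigma\ell}{2L}\|\zeta\|_\ell^2 .$$

With $V_k=V(x^\star,z^k)$, the optimality of $z^k$ gives

$$\langle G^k,z^k-x^\star\rangle+g(z^k)+L\theta V(z^k,z^{k-1})\le g(x^\star)+L\theta(V_{k-1}-V_k).$$

We also have $g(y^k)\le\theta g(z^k)+\alpha g(\bar w)+(1-\theta-\alpha)g(y^{k-1})$ and

$$\theta(x^\star-z^{k-1})=\theta(x^\star-x^k)+\alpha(\bar w-x^k)+(1-\theta-\alpha)(y^{k-1}-x^k).$$

Combining these four relations with (3) and the convexity of $f$, we get

$$\mathbb EF(y^k)\le\theta F^\star+\alpha F(\bar w)+(1-\theta-\alpha)F(y^{k-1})+L\theta^2(V_{k-1}-\mathbb EV_k). \tag{4}$$

Sum over $k$. Each $\bar w$ after the first is a mean of $J$ iterates and is used at most $J$ times, so

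$$\theta\sum_{k=1}^{\bar k}\mathbb E[F(y^k)-F^\star]\le P\Delta+L\theta^2V_0 .$$

Since $\|w-x^\star\|\le\delta$, Lemma 2 gives $\|x^\star-w_T\|^2\le3\delta^2$. Thus $V_0\le2\delta^2=4\Delta/\mu$, and

$$\mathbb EF(w')-F^\star\le\frac\Delta{\bar k}\Big(\frac P\theta+4\kappa\theta\Big)\le\frac\Delta{\bar k}\big(2P+4\sqrt{P\kappa}\big)\le\frac\Delta8 .$$

Markov's inequality gives the stated probability.

It remains to bound the cost. If $q<n$, it is at most $n+3q\bar k$, and the bound follows from $P\le1+2\tau n/q^2$ and $q\le2s+2\sqrt{n\tau}$. If $q\ge n$, the cost is $O(n\sqrt\kappa)$ and $n\le4s+2\sqrt{n\tau}$. ∎

## III. Identification

The guess $\sigma=2s$ is always valid and leads to a cost $\tilde O(n+\sqrt{ns\kappa})$ per digit. However, an entry of $x^\star$ much larger than the current error already belongs to $T$, and a much smaller one is negligible. Each entry is therefore troublesome at only $O(\log n)$ scales. Drawing $\sigma$ from a heavy-tailed law exploits this without knowing these scales.

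**Algorithm 2** Random guesses

1. [M] Set $w=0$, $H=\lceil\log_4(1/\varepsilon)\rceil$ and $\sigma_0=s\ell/H+2/n^2$.
2. **repeat** $340H$ times
3. [M] Draw $U$ uniformly in $(0,1]$ and set $\sigma=\min\{\sigma_0/U,2s\}$.
4. Compute $w'=$ `Improve`$(w,\sigma)$.
5. [W$_i$] Send $f_i(w)$ and $f_i(w')$. [M] If $F(w')<F(w)$, set $w=w'$.
6. **end repeat**; return $w$.

**Theorem 1** (Upper bound). *Let $n\ge8$, $1\le s\le n$ and $\varepsilon\le1/2$. Sketching methods find an $\varepsilon$-solution with probability at least $4/5$ at the following costs:*

*i) $O\big((n+s\sqrt\kappa)R+\sqrt{ns\kappa R}\,\log^{3/2}n\big)$, for every $g$;*

*ii) $O\big(s\sqrt\kappa\,R+s\kappa\log^4n\big)$, if $g=0$ and $\kappa\le n^2$.*

*Proof.* i) Let $\Delta_j=4^{-j}(F(0)-F^\star)$ and $\delta_j^2=2\Delta_j/\mu$. Say that $w$ is at level $j$ if $\Delta_{j+1}<F(w)-F^\star\le\Delta_j$. Define

$$\nu_j=\#\{i:\ \delta_j/n^2<|x^\star_i|\le2\delta_j\}.$$

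Each nonzero entry is counted at most $4\ell$ times, so $\sum_j\nu_j\le4s\ell$.

At level $j$, Lemma 2 gives $\|x^\star_{T^c}\|\le\sqrt2\,\delta_j$. Apply Cauchy–Schwarz either to all nonzero entries or to those above $\delta_j/n^2$. This gives

$$\|x^\star_{T^c}\|_1^2\le\min\{2s,\ 4\nu_j+2/n^2\}\,\delta_j^2 .$$

The guess is thus valid with probability at least $\sigma_0/(\sigma_0+4\nu_j)$. Levels never decrease. By Lemma 1, the expected number of calls made at levels $0,\dots,H-1$ is at most

$$\sum_{j<H}2(1+4\nu_j/\sigma_0)\le34H .$$

So Algorithm 2 succeeds with probability at least $9/10$. Since $\mathbb E\sqrt\sigma\le2\sqrt{\sigma_0}$, its expected cost satisfies the bound. Stopping it at ten times this bound loses at most $1/10$ in probability.

ii) Modify Algorithm 1 as follows. Omit line 3 and replace $\nabla f(\bar w)$ by $0$. Take $\alpha=0$, $P=1$, $\theta=1/(2\sqrt\kappa)$ and $q=\lceil\tau/\theta\rceil$. Since $\nabla f(x^\star)=0$, inequality (3) holds with $x^\star$ in place of $\bar w$ in $D$. Its right side is at most $\theta D$, and $f(x^k)+\langle\nabla f(x^k),x^\star-x^k\rangle=F^\star-D$. Hence (4) and the success guarantee of Lemma 1 still hold.

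A call now costs $O(s\sqrt\kappa+\sigma\kappa\ell^2)$. We conclude as in i), using $\mathbb E\sigma\le(1+3\ell)\sigma_0$. ∎

These methods can be run in any known orthonormal basis. A vector with $s$ jumps (indices $i$ with $x_{i+1}\ne x_i$) has $O(s\log n)$ nonzero Haar coefficients. So Theorem 1 also covers total variation, up to logarithms.

## IV. Lower Bound

**Theorem 2** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Let $C\le s\le n$, $\kappa\ge C$ and $\varepsilon\le\kappa^{-6}$, and let $g$ be convex and Lipschitz on $\mathbb R^n$. Consider a sketching method of cost at most*

$$\frac{c}{\log^{3/2}\kappa}\Big(\min\{\sqrt{ns\kappa R},\ s\kappa,\ ns\}+s\min\{\sqrt\kappa,s\}\,R\Big). \tag{5}$$

*Then there is an instance of (1) on which it returns an $\varepsilon$-solution with probability at most $1/50$. The minimizer of this instance has at most $s$ nonzero entries and at most $s$ jumps. It is nondegenerate: $-\nabla f(x^\star)\in\operatorname{ri}\partial g(x^\star)$.*

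This applies to the $\ell_1$, $\ell_{1,2}$ and total variation regularizers of [6], and to $g=0$. All workers will hold the same function $f$.

The proof has three steps. We hide a few nearly singular blocks in a block-diagonal matrix. We then make these blocks the exact support of a minimizer. Finally, we nest independent copies of this instance, which share the sparsity budget.

### A. Hiding nearly singular blocks

Fix an integer $b\ge1$, set $d=b^2$, and let $0<t\le1/d$. Let $\mathcal K=\{W\in\mathbb R^{b\times b}:\|W\|\le1\}$. Its *shell* is the part where $\|W\|>1-t$. The relative volume of the shell is $\vartheta=1-(1-t)^d\in[td/2,td]$.

**Lemma 3** (Slices reach the shell). *Let $(W_j)_{j\in I}$ be uniform on the intersection of $\mathcal K^I$ with an affine subspace of codimension at most $k$, this intersection having positive volume in the subspace. Then all but at most $2k/d$ indices satisfy $\mathbb P(\|W_j\|>1-t)\ge td/5$.*

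*Proof.* By Prékopa's theorem (marginals of log-concave functions are log-concave [13]), the function $u\mapsto-\log\mathbb P(\|W_j\|\le1-u)$ is convex. It vanishes at $0$. Let $h_j\in[0,\infty]$ be its right derivative there. Then

$$\mathbb P(\|W_j\|>1-t)\ge1-e^{-th_j},$$

which is at least $td/5$ when $h_j\ge d/4$.

Let $E=\{j:h_j<d/4\}$ and suppose that $|E|>2k/d$. Condition on the blocks outside $E$. The others are then uniform on a slice of $\mathcal K^E$ of dimension at least $d|E|/2$.

Consider the part of this slice where all blocks have norm at most $1-u$. A homothety of ratio $1+u/2$, centered at any point of this part, maps it into the slice, because $(1-u)(1+u)\le1$. Its relative volume is therefore at most $(1+u/2)^{-d|E|/2}$. A union bound gives

$$\sum_{j\in E}\mathbb P(\|W_j\|>1-u)\ge1-(1+u/2)^{-d|E|/2}.$$

Dividing by $u$ and letting $u\to0$, we get $\sum_{j\in E}h_j\ge d|E|/4$. This contradicts the definition of $E$. ∎

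Now take an even number $B$ of independent blocks. Each is *marked* with probability $p=m/B\le1/4$, where $m$ is a positive multiple of $80$. Marked blocks are uniform on the shell, and the others are uniform on $\mathcal K$. Let $\mathsf S$ be the set of marked indices.

**Lemma 4** (No safe screening). *Suppose that a procedure makes at most $dB/16$ adaptive linear measurements of $(W_1,\dots,W_B)$, and outputs a set $I$ of $B/2$ indices. Then $\mathbb P(|\mathsf S\cap I|\le m/80)\le2^{-m/80}$.*

*Proof.* Fix the seed. Given the answers, the density of $(\mathsf S,W)$ is proportional to the prior density restricted to the affine subspace that they define. This follows from Fubini's theorem by induction, since each linear form is determined by the earlier answers.

Condition also on the blocks outside $I$. For $E\subset I$, let $Z(E)$ be the probability that all blocks of $E$ lie in the shell, under the *uniform* law on the resulting slice of $\mathcal K^I$. The conditional probability that $\mathsf S\cap I=E$ is proportional to $\omega^{|E|}Z(E)$, where

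$$\omega=\frac p{(1-p)\vartheta}\ge\frac p{td}.$$

Let $|E|\le B/8$. Fix the blocks of $E$ and apply Lemma 3 to $I\setminus E$. At least $B/2-B/8-B/8=B/4$ of these blocks have shell probability at least $td/5$. Integrating over the blocks of $E$, we obtain

$$\sum_{j\in I\setminus E}Z(E\cup\{j\})\ge\frac{Btd}{20}\,Z(E).$$

Let $p_i$ be the conditional probability that $|\mathsf S\cap I|=i$. Summing over $|E|=i$ gives $(i+1)p_{i+1}\ge(m/20)p_i$ for $i\le B/8$. Hence $p_{i+1}\ge2p_i$ for $i<m/40$. It follows that $p_i\le2^{-m/80}p_{i+m/80}$ for $i\le m/80$, and summing over $i$ ends the proof. ∎

To each block we attach the matrix

$$A_j=\begin{pmatrix}(1+t)\mathrm I&W_j\\ W_j^\top&(1+t)\mathrm I\end{pmatrix},$$

whose eigenvalues lie in $[t,3]$. If $j$ is marked, the smallest one is below $2t$.

**Lemma 5** (Inverse moments). *If $W_j$ is uniform on $\mathcal K$, then $\mathbb E\operatorname{tr}A_j^{-2}\le8d/t$ and $\mathbb E\operatorname{tr}A_j^{-1}\le4d\log(e/t)$.*

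*Proof.* By the Jacobian of the singular value decomposition (see e.g. [12]), the eigenvalues $1\ge\lambda_1>\dots>\lambda_b>0$ of $W_j^\top W_j$ have density proportional to $\prod_{i<l}(\lambda_i-\lambda_l)\prod_i\lambda_i^{-1/2}$. By scaling, the density of $\lambda_1$ at $1$ is $d/2$.

Let $u>0$, $z=1+u$ and $a_i=1/(z-\lambda_i)$. Apply the divergence theorem to the field $(\lambda_ia_i)_i$ multiplied by the density. Only the face $\lambda_1=1$ contributes, so

$$\mathbb E\Big[z\sum_ia_i^2+z\sum_{i<l}a_ia_l-\frac12\sum_ia_i\Big]=\frac d{2u}.$$

Since $a_i\le za_i^2$, this gives $\mathbb E\sum_ia_i^2\le d/u$. Integrate over $u\in[t,1]$, and use $\sum_ia_i\le d$ at $u=1$. We get $\mathbb E\sum_ia_i\le d\log(e/t)$ at $u=t$.

Both bounds follow, because the eigenvalues $1+t\pm\sqrt{\lambda_i}$ of $A_j$ are at least $(1+t-\lambda_i)/2$. ∎

### B. One scale

We use the standard bump $h_a(y)=\langle a,y\rangle(1-\|y\|^2)_+^3$. It is $C^2$ and supported in the unit ball. Direct differentiation gives

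$$\nabla h_a(0)=a,\qquad|h_a|\le\|a\|,\qquad\|\nabla^2h_a(y)\|\le24\|a\|\,\|y\|\,(1-\|y\|^2)_+\le10\|a\|. \tag{6}$$

Set $\eta=10^{-8}$, $c_1=(\eta/40)^2$ and $\rho=\eta\sqrt t/2$.

**Lemma 6** (One hard scale). *Let $0<t\le1$, and let the positive integers $b,s',n'$ satisfy*

$$12800\,b\le s'\le n'\le n,\qquad tb^2\log(e/t)\le c_1s'/n'. \tag{7}$$

*There is a random $C^2$ function $\phi$ on $\mathbb R^n$, with minimizer $\hat x$, that has two properties.*

*i) Surely, $\frac t2\mathrm I\preceq\nabla^2\phi\preceq\frac92\mathrm I$, $|\phi(0)|\le1$ and $\|\hat x\|\le\frac12$. The vector $\hat x$ is supported on the first $n'$ coordinates, with at most $s'$ nonzero entries and $s'$ jumps.*

*ii) A sketching method run on $\phi$ for at most $n'b/128$ steps queries a point within $\rho/2$ of $\hat x$ with probability at most $1/100$.*

*Proof.* Take $B=2\lfloor n'/(4b)\rfloor$ and $m=80\lfloor s'/(1280b)\rfloor$. Then

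$$B\ge\frac{n'}{4b},\qquad 800\le m\le\frac{s'}{16b},\qquad \frac{s'}{16n'}\le p\le\frac14 .$$

Let $A=\operatorname{diag}(A_1,\dots,A_B,\mathrm I)$, of size $n$. Independently, let $\xi$ have i.i.d. $\mathcal N(0,\gamma^2)$ entries on the $B$ blocks and zeros elsewhere, with $\gamma=t/(80\sqrt m)$. The quadratic $Q(x)=\frac12x^\top Ax-\langle\xi,x\rangle$ has minimizer $\bar x=A^{-1}\xi$.

Let $\hat x$ be $\bar x$ with its unmarked blocks set to zero, and write $\|x\|_A^2=x^\top Ax$. Consider the following events.

- (a) $|\mathsf S|\le2m$. By Chebyshev's inequality, this fails with probability at most $1/800$.
- (b) $\|\hat x\|\le1/2$. By Lemma 5, $\mathbb E\|\hat x\|^2\le m\gamma^2\cdot8d/(t\vartheta)\le1/400$. So this fails with probability at most $0.01$.
- (c) $\|\hat x-\bar x\|_A\le\rho/20$. By Lemma 5 and (7), $\mathbb E\|\hat x-\bar x\|_A^2\le4B\gamma^2d\log(e/t)\le c_1t/100$. As $c_1t=(\rho/20)^2$, this fails with probability at most $0.01$.
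- (d) All but at most $m/160$ marked blocks satisfy $\|\hat x_j\|\ge18\eta/\sqrt m$. Projecting on the bottom eigenvector of a marked $A_j$ gives $\|\hat x_j\|\ge|\zeta_j|/(160\sqrt m)$, with $\zeta_j$ standard normal. The expected number of exceptions is at most $10^{-4}m$, so this fails with probability at most $0.016$.

Their intersection $\mathcal G$ has probability at least $0.96$. Conditionally on $\mathcal G$, define

$$\phi(x)=Q(x)-\rho^2h_a\big(A^{1/2}(x-\hat x)/\rho\big),\qquad a=A^{1/2}(\hat x-\bar x)/\rho .$$

By (c) and (6), we have $\nabla\phi(\hat x)=0$, $\frac12A\preceq\nabla^2\phi\preceq\frac32A$ and $|\phi(0)|\le1$. With (a) and (b), this proves i).

The functions $\phi$ and $Q$ have the same values and gradients outside the ellipsoid $\mathcal E=\{x:\|x-\hat x\|_A<\rho\}$, which contains the ball of ii). So the run on $\phi$ enters $\mathcal E$ exactly when the run on $Q$ does.

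We build a procedure for Lemma 4, with $\xi$ included in its seed. It runs the method on $Q$, evaluates $Q$ at every queried point, and keeps the best point $y$. It outputs the set $I$ of the $B/2$ blocks of $y$ of smallest norm. Values and gradients of $Q$ are affine in $W$, so this takes at most $n'b/64\le dB/16$ linear measurements.

Suppose that $\mathcal G$ holds and some query lies in $\mathcal E$. Since $Q(x)-Q(\bar x)=\frac12\|x-\bar x\|_A^2$, event (c) gives $\|y-\hat x\|_A\le1.1\rho$. Hence $\|y-\hat x\|\le\eta$. By (a) and Lemma 2,

$$\sum_{j\in I}\|\hat x_j\|^2\le2\eta^2 .$$

By (d), it follows that $|\mathsf S\cap I|\le m/162+m/160\le m/80$. Lemma 4 thus bounds the probability in ii) by $2^{-10}/0.96<1/100$. ∎

### C. Nesting the scales

**Lemma 7** (Nesting). *There is an absolute constant $K\ge1$ with the following property. Let $\phi_1,\dots,\phi_r$ satisfy Lemma 6 i), with minimizers $\hat x^1,\dots,\hat x^r$. Set*

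$$\Lambda=4+\frac{12K}t,\qquad\beta=\frac\rho{2\Lambda},\qquad o_i=\sum_{j\le i}\beta^{j-1}\hat x^j,\qquad\mathcal B_i=\{x:\|x-o_i\|\le\Lambda\beta^i\}.$$

*The balls $\mathcal B_i$ are nested, and there are functions $\Phi_1=\phi_1,\Phi_2,\dots,\Phi_r$ such that:*

*i) $\Phi_i$ is $\frac t4$-strongly convex and $(5+2K)$-smooth;*

*ii) $\Phi_{i+1}=\Phi_i$ outside $\mathcal B_i$;*

*iii) with $y=(x-o_i)/\beta^i$, the value and gradient of $\Phi_{i+1}$ at $x$ are affine in $(\phi_{i+1}(y),\nabla\phi_{i+1}(y))$, with coefficients determined by $x$ and $\phi_1,\dots,\phi_i$;*

*iv) $\Phi_{i+1}(x)=\beta^{2i}\phi_{i+1}(y)+\mathrm{const}$ for $\|y\|\le1$, a region that contains $\mathcal B_{i+1}$.*

*Proof.* In the variable $y$, the ball $\mathcal B_{i+1}$ has center $\hat x^{i+1}$ and radius $\rho/2$. This gives the inclusions.

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Define $\psi$ by $\psi(\Lambda)=0$ and

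$$\psi'(u)=K(u-1)_+\ \text{ for }u\le4,\qquad\psi'(u)=\big(3K-\tfrac t4(u-4)\big)_+\ \text{ for }u\ge4 .$$

Thus $\psi$ vanishes beyond $\Lambda$. Given $\Phi_i$, let $\bar\phi(y)=\beta^{-2i}(\Phi_i(x)-\Phi_i(o_i))$. By induction and iv), $\bar\phi$ vanishes with its gradient at $0$, and its Hessian has eigenvalues in $[\frac t2,\frac92]$ for $\|y\|\le\Lambda$. Set

$$\Phi_{i+1}(x)=\Phi_i(x)+\beta^{2i}\Big[\psi(\|y\|)+\chi(\|y\|)\big(\phi_{i+1}(y)-\bar\phi(y)\big)\Big].$$

Properties ii)–iv) follow from this formula. The function is $C^1$ and piecewise $C^2$, so for i) it suffices to bound its Hessian on three regions. The Hessian of $\psi(\|y\|)$ has eigenvalues $\psi''(\|y\|)$ and $\psi'(\|y\|)/\|y\|$.

- For $\|y\|<2$, these lie in $[0,K]$, and the rest of the Hessian is $\nabla^2\phi_{i+1}$.
- For $4<\|y\|<\Lambda$, they lie in $[-t/4,K]$, and the rest is $\nabla^2\bar\phi$.
- For $2<\|y\|<4$, they lie in $[K/2,K]$. The rest is $\chi\nabla^2\phi_{i+1}+(1-\chi)\nabla^2\bar\phi$, plus terms containing derivatives of $\chi$. On this region, $\phi_{i+1}-\bar\phi$ and its gradient are bounded by absolute constants. So these extra terms have norm at most $K/2$ for a large absolute $K$. ∎

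*Proof of Theorem 2.* Set $L_0=5+2K$, $t=4L_0/\kappa$ and $\bar R=R/\log\kappa\ge6$. We first show that, for any parameters satisfying (7) and any integer $1\le r\le\bar R/6$, the cost must be at least $rn'b/512$. We then choose the parameters.

*The instance.* Replace $F(x)$ by $L_0F(\Theta x)/(L\Theta^2)$ with $\Theta$ large. We may thus assume that $L=L_0$, that $\mu=t/4$, and that $g$ has Lipschitz constant at most $t\beta^r/40$.

Draw $\phi_1,\dots,\phi_r$ independently from Lemma 6. Pick $v\in\operatorname{ri}\partial g(o_r)$ and set

$$f(x)=\Phi_r(x)-\beta^rh_v\big((x-o_r)/\beta^r\big).$$

The last term is supported in $\mathcal B_r$, where $\nabla^2\Phi_r$ has eigenvalues in $[\frac t2,\frac92]$. By (6), its Hessian has norm at most $t/4$. So $f$ is $L$-smooth and $\mu$-strongly convex, and $\nabla f(o_r)=-v$. Hence $x^\star=o_r$ is a nondegenerate minimizer. It has at most $\min\{rs',n'\}$ nonzero entries and at most as many jumps.

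Since $\|x^\star\|\le1$ and $g$ is $1$-Lipschitz, we have $F(0)-F^\star\le L/2+2\le L$. Moreover $\beta=\Omega(t^{3/2})$, so $\beta\ge\kappa^{-2}$ when $C$ is large. Any $\varepsilon$-solution $x$ therefore satisfies

$$\|x-x^\star\|^2\le2\kappa\varepsilon\le\kappa^{2-6r}\le\beta^{2r},$$

and lies in $\mathcal B_r$.

*The cost.* Consider a method of cost $N$, and count its output as query $N+1$. Let $k_i$ be the index of its first query in $\mathcal B_i$, with $k_0=1$. Let $N_0=\lfloor n'b/128\rfloor$. Call scale $i$ *short* if $k_i<\infty$ and $k_i-k_{i-1}<N_0$.

Condition on the seed and on $\phi_1,\dots,\phi_{i-1}$. By Lemma 7 ii), this determines the run up to the choice of query $k_{i-1}$. From then until $\mathcal B_i$ is entered, the answers are those of $\Phi_i$. By Lemma 7 iii), this part of the run is simulated step for step by a sketching method on $\phi_i$. Lemma 6 ii) shows that scale $i$ is short with probability at most $1/100$.

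If $N<rN_0/2$ and the method succeeds, then more than half of the scales are short. By Markov's inequality, this has probability at most $1/50$. The same bound holds for some fixed instance. Finally, $rN_0/2\ge rn'b/512$.

*The parameters.* Let $\kappa'=c_1\kappa/(4L_0\log\kappa)$, which exceeds $1$ when $C$ is large. Whenever $\max\{12800,n'/\kappa'\}\le s'\le n'\le n$, condition (7) holds with

$$b=\big\lfloor\min\{s'/12800,\ \sqrt{\kappa's'/n'}\}\big\rfloor\ge1 .$$

First take $n'=s'=s$ and $r=\lfloor\bar R/6\rfloor$. Then $rn'b=\Omega(s\min\{s,\sqrt{\kappa'}\}\bar R)$, which gives the second term of (5).

Next take

$$n'=\min\{n,\lfloor s\kappa'\rfloor\},\qquad s'=\big\lceil\max\{6s/\bar R,\ n'/\kappa',\ 12800\}\big\rceil,\qquad r=\lfloor s/s'\rfloor .$$

Then $s'\le s\le n'$, $rs'\le s$ and $1\le r\le\bar R/6$. Using $\sqrt{n'\kappa'}\ge\min\{n',\kappa'\}$, we get

$$rn'b=\Omega\big(\min\{n's,\ s\sqrt{n'\kappa'/s'}\}\big)=\Omega\big(\min\{n's,\ \sqrt{n's\kappa'\bar R},\ s\kappa'\}\big).$$

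If $n'=n$, this gives the first term of (5). If $n'<n$, all three entries of the minimum are $\Omega(s\kappa')$, which also suffices. The better of the two choices proves the theorem. ∎

## V. Optimal Cost

**Corollary 1** (Optimal cost). *Under the assumptions of Theorem 2, let $\kappa\le s^2$. Every sketching method that finds an $\varepsilon$-solution with probability at least $4/5$ on all instances has cost $\tilde\Omega(N^\star)$, where*

$$N^\star=s\sqrt\kappa\,R+\min\{\sqrt{ns\kappa R},\ s\kappa\}.$$

*The cost $\tilde O(N^\star)$ is attained if $nR\le s\kappa$, if $n\le s\sqrt\kappa$, or if $g=0$. The hidden factors are powers of $\log n$ and do not depend on $\varepsilon$.*

*Proof.* If $\sqrt{ns\kappa R}>ns$, then $R>n/s$, and so $s\sqrt\kappa R>\sqrt{ns\kappa R}$. The entry $ns$ can therefore be dropped from (5), which gives the lower bound.

If $nR\le s\kappa$, then $nR\le\sqrt{ns\kappa R}\le s\kappa$, and Theorem 1 i) gives $\tilde O(N^\star)$. If $nR>s\kappa$, it gives $\tilde O((n+s\sqrt\kappa)R)$, which suffices when $n\le s\sqrt\kappa$. If $nR>s\kappa$ and $g=0$, use Theorem 1 ii). ∎

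The first term of $N^\star$ is the cost of accelerated proximal gradient on a known support. The second is the price of identification. When $R\le\min\{n/s,s\kappa/n\}$, it dominates, and $N^\star$ is of order $\sqrt{ns\kappa R}$. In this range, the guarantee $n\kappa R$ of [6] can be improved by a factor $\sqrt{n\kappa R/s}$ and no more, up to logarithms.

These results have limits. The lower bound concerns linear messages, so it does not cover compressors such as top-$k$. Its instances are not quadratic, and their solutions have entries at many scales. Because logarithms are hidden, the square-root law separates from a linear rate only when $R$ exceeds a power of $\log n$. The upper bound uses a non-Euclidean proximal step and does not count broadcasts. We do not claim tightness for $\kappa>s^2$. For $g\ne0$ outside the ranges of Corollary 1, our bounds differ by an additive $\tilde O(nR)$.
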